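# Global Exact Controllability of a Frictionless Flexible Pendulum on a Cart for Almost All Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flexible pendulum on a cart has infinitely many degrees of freedom and one actuator. We study the geometrically exact planar model: a uniform inextensible beam with rotary inertia and a tip mass, under gravity, with no friction and no modal truncation. We prove that, for almost every value of the length, tip mass and gravity, any state of finite energy can be steered exactly to any other in finite time. The cart velocity is square integrable, and the cart stays in any prescribed open interval containing its initial and final positions. Smooth forces achieve the same transfers approximately. In particular, for these parameters the beam can be swung up from any state on an arbitrarily short rail, however many unstable modes it has. The proof minimizes the energy over the closure of the reachable set and shows that a recurrent minimizer is at rest.

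## 1. Introduction

Gandhi, Borja and Ortega [1] stabilize an ultra-flexible inverted pendulum on a cart by energy shaping. Their analysis is local, neglects friction in the beam, and uses the one-mode model of [2]. Their experiment asks for more: it starts from a buckled equilibrium, and it excites modes that the model omits. This raises the question of whether one horizontal force can control the whole beam through large deformations, without help from friction. The related results known to us concern linear beams [3, 4] or finite-dimensional models [5].

Our objective is to answer this question for the elastica with rotary inertia [6]. We show that the system is **globally exactly controllable in its energy space, on an arbitrarily short rail**, provided that every mode of every equilibrium exerts a horizontal force on the cart. This condition holds for almost all parameters. Exact steering uses cart velocities in $L^2$. The control time is finite but is not estimated.

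For semilinear wave equations, Coron and Trélat [7] steer along paths of equilibria. Joly and Laurent [8] steer between arbitrary states by combining damping, local control at equilibria and time reversal. They rely on unique continuation to show that a motion invisible to the damper is stationary. That argument is unavailable here, because a motionless, unforced cart prescribes neither the torque nor the vertical force at the base of the beam. Poincaré recurrence, which settles such questions in finite dimensions [9], is unavailable as well.

We do not exclude these invisible motions. We show that a recurrent one cannot minimize the energy unless it is at rest. Minimality makes the linearized system passive. Recurrence and the symplectic structure then make it *lossless*. This exposes a cubic term in the energy balance, and a two-frequency force shows that this term vanishes only at rest.

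Several tools are borrowed. Minimization over a reachable set is used in [10], the storage function is Willems' required supply [11], and our regularity argument is in the spirit of [12]. Higher-order expansions are used in [13] and, to lower the energy near stationary solutions, in [14]. The final use of reversibility follows [8].

Section 2 gives the model, Section 3 proves the controllability result, and Section 4 lists open questions. Appendix A shows that the hypothesis is generic.

**Notation.** $e_1,e_2$ are the horizontal and vertical unit vectors. Unless indicated otherwise, function spaces and integrals in $s$ are over $(0,L)$. We set $V=\{\theta\in H^1:\theta(0)=0\}$. Analytic means real analytic.

## 2. System Dynamics and Problem Formulation

### 2.1. Euler–Lagrange model

We choose units in which the bending stiffness, density and rotary inertia of the beam equal one. The length $L$, tip mass $m$, cart mass $M_c$ and gravity $g$ are positive. Let $z$ be the cart position and $\theta(s,t)$ the angle between the beam and the upward vertical. Set
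$$
\mathbf t=(\sin\theta,\cos\theta),\quad \mathbf n=(\cos\theta,-\sin\theta),\quad r=ze_1+\int_0^s\mathbf t,\quad \mu(s)=m+L-s .
$$
Contact is not modelled. The Lagrangian is
$$
\tfrac12M_c\dot z^2+\tfrac12m|r_t(L)|^2+\int\Big(\tfrac12|r_t|^2+\tfrac12\theta_t^2-\tfrac12\theta_s^2-g\mu\cos\theta\Big)ds .
$$
Define $(\mathcal Mh)(s)=\int\mu(\max(s,s'))h(s')\,ds'$. This operator is symmetric and nonnegative, and $u=\mathcal Mh$ solves
$$u''=-h,\qquad u'(0)=0,\qquad u(L)=-mu'(L).$$
With a force $\tau$ on the cart, the equations of motion are
$$
\begin{aligned}
&\theta_{tt}-\theta_{ss}=-\mathbf n\cdot F,\qquad \theta(0,t)=\theta_s(L,t)=0,\\
&F=\mu(\ddot ze_1+ge_2)+\mathcal M\mathbf t_{tt},\qquad M_c\ddot z+e_1\cdot F(0,t)=\tau .
\end{aligned}\tag{1}
$$
The inertia operator is $D(\theta)h=h+\mathbf n\cdot\mathcal M(\mathbf nh)$, and $D\ge I$ on $L^2$. The equilibria $\theta_e$ and their modes $\psi\neq0$ solve
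$$
\theta_e''+g\mu\sin\theta_e=0,\qquad -\psi''-g\mu\cos\theta_e\,\psi=\sigma D(\theta_e)\psi,\tag{2}
$$
with the boundary conditions in (1).

**Assumption A.** Every mode of every equilibrium satisfies $\sigma\int\mu\psi\cos\theta_e\,ds\ne0$.

**Problem formulation.** Given two states and an open interval $J$ containing both cart positions, steer (1) from the first state to the second with $z(t)\in J$.

### 2.2. State-space model

Let $\mathcal P=(I+\mathcal M\mathbf n\mathbf n^\top)^{-1}=I-\mathcal M\mathbf nD^{-1}\mathbf n^\top$. Define the following functions of $\theta$:
$$
\Phi=\mathcal P(\mu e_1),\quad c=\mathbf t\cdot\Phi,\quad \eta=\mathbf n\cdot\Phi=D^{-1}(\mu\cos\theta),\quad \eta_0=\eta(0).
$$
Then
$$
\Phi_{ss}=\eta\mathbf n,\qquad \Phi_s(0)=-e_1,\qquad \Phi(L)=-m\Phi_s(L).\tag{3}
$$
Multiplying by $\Phi$ and integrating gives $\eta_0=\int(|\Phi_s|^2+\eta^2)+m|\Phi_s(L)|^2>0$.

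By (1),
$$\mathbf t_{tt}=\mathbf t_{ss}+\mathbf t(\theta_s^2-\theta_t^2)-\mathbf n\mathbf n^\top F,\qquad \mathcal M\mathbf t_{ss}=\mathbf t(L)-\mathbf t-\mu\theta_s(0,t)e_1.$$
Hence
$$
F=(\ddot z-\theta_s(0,t))\Phi+F^\flat,\qquad
F^\flat=\mathcal P\big[g\mu e_2+\mathbf t(L)-\mathbf t+\mathcal M\big(\mathbf t(\theta_s^2-\theta_t^2)\big)\big].\tag{4}
$$

We write $\tau=-kz+f$, where $k\ge0$ is a virtual spring, and $f=f_0+\dot w$. A *control* is a pair $(f_0,w)$ of compactly supported $L^2$ functions, which we also denote by $f$. Put
$$
\xi=\theta_t+\dot z\eta,\qquad p=(M_c+\eta_0)\dot z+\int\mu\xi\cos\theta\,ds-w .
$$
The momenta conjugate to $\theta$ and $z$ are $\pi=D\xi$ and $p+w$. The state is $x=(\theta,\xi,z,p)\in X=V\times L^2\times\mathbb R^2$, and (1) becomes
$$
\begin{aligned}
\dot z&=\frac{p+w-\int\mu\xi\cos\theta}{M_c+\eta_0},&\dot p&=f_0-kz,\\
\theta_t&=\xi-\dot z\eta,&\xi_t&=\theta_{ss}+\theta_s(0,t)\eta-\mathbf n\cdot F^\flat+\dot z\,\eta'(\theta)\theta_t .
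\end{aligned}\tag{5}
$$
Initial and final states are read with $w=0$. The set of controlled motions does not depend on $k$. Motions with $f=0$ are called *free*. Along them,
$$
(M_c+\eta_0)\ddot z=\eta_0\theta_s(0,t)-e_1\cdot F^\flat(0)-kz.\tag{6}
$$
The energy, with $\dot z$ evaluated at $w=0$, is
$$
H=\tfrac12(M_c+\eta_0)\dot z^2+\tfrac12\langle D\xi,\xi\rangle+\int\big(\tfrac12\theta_s^2+g\mu\cos\theta\big)ds+\tfrac12kz^2 .
$$

**Proposition 1.** *System (5) has a unique maximal solution with $x\in C_tX$ and $\theta_s(0,\cdot)\in L^2_{\rm loc}$. It depends analytically on $(x(0),f_0,w)$. If $w=0$, then $z\in H^2_{\rm loc}$, (1) holds and $\dot H=f_0\dot z$. Free motions exist for all $t\in\mathbb R$. Given $T$ and a bounded set of initial states, all controls in a small ball give solutions on $[0,T]$, with uniform bounds on each derivative of the solution map.*

*Proof.* Consider $\theta_t=\xi+a$, $\xi_t=\theta_{ss}+h$ with the boundary conditions in (1), so that $\xi(0,t)=-a(0,t)$. Integrating $\xi\pm\theta_s$ along characteristics gives
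$$
\sup_t\|(\theta,\xi)\|_{V\times L^2}+\|\theta_s(0,\cdot)\|_{L^2}
\le C\big(\|(\theta,\xi)|_{t=0}\|+\|a(0,\cdot)\|_{L^2}+\|(a_s,h)\|_{L^1_tL^2}\big).\tag{7}
$$
The maps $\eta\in H^1$, $F^\flat\in H^1$ and $\eta'(\theta)\theta_t\in L^2$ are analytic in $(\theta,\theta_t)\in V\times L^2$. Each of their derivatives is bounded on bounded sets.

The right sides of (5) are at most quadratic in $w$ and linear in the trace. On $[0,\delta]$, for small $\|w\|_{L^2(0,\delta)}$, the associated fixed-point map therefore has Lipschitz constant $O(\sqrt\delta+\|w\|_{L^2(0,\delta)})$ on bounded sets. The contraction principle gives local existence, uniqueness and analytic dependence.

Let $w=0$. Approximation by smooth solutions of the linear system justifies the chain rule. It shows that $\frac{d}{dt}\int\mu\xi\cos\theta\in L^2_{\rm loc}$, so $z\in H^2_{\rm loc}$. Reversing the derivation of (4) gives (1), with $F\in L^2_tH^1$. Multiplication by $\theta_t$ and $\dot z$ gives the power balance. The remaining claims follow from conservation of $H$ by iterating the local result. ∎

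### 2.3. Linearized dynamics

We denote a variation of $x$ by $q$, and its $\theta$ and $z$ components by $\psi$ and $\zeta$. We use the following fact repeatedly.

**(K)** The solution and trace in (7) depend compactly on $(a_s,h)\in L^2_tH^1$.

Indeed, the embedding $H^1\subset L^2$ is a norm limit of finite-rank maps. For a source $\alpha(t)h(s)$, the solution and the trace are convolutions that are compact in $\alpha\in L^2$.

**Lemma 1.** *Linearize (5) along a free motion, and let $T\ge2L$.*

*(i) For $f=0$, the map $q(0)\mapsto\zeta\in H^2(0,T)$ has finite-dimensional kernel and closed range.*

*(ii) If the motion is smooth and $z\equiv0$, then the map $f\mapsto q(T)$, with $q(0)=0$, has closed range of finite codimension.*

*Proof.* (i) It suffices to show that $q_n(0)\rightharpoonup0$ and $\zeta_n\to0$ in $H^2$ imply $q_n(0)\to0$. For each $t$ we have $q_n(t)\rightharpoonup0$, with a uniform bound. Linearizing (6) and using dominated convergence gives $\partial_s\psi_n(0,\cdot)\to0$ in $L^2$.

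By (K), $\psi_n$ and its trace differ by $o(1)$ from those of the homogeneous wave with the same data. The energy of that wave is equivalent to the squared norm of its trace on $(0,2L)$. Thus $q_n(0)\to0$.

(ii) All interior sources in the linearization of (5) are bounded in $L^2_tH^1$. Also, $\dot\zeta-w/(M_c+\eta_0)$ depends compactly on $f$. Up to a compact operator, the map is therefore that of a string whose end velocity is $\eta_0w/(M_c+\eta_0)$. By characteristics, the latter is onto $V\times L^2$ for $T\ge2L$. ∎

## 3. Control by Energy Minimization

Assumption A is used only in Section 3.4.

### 3.1. Reachable states of least energy

Fix $\delta>0$ and a state $x_0$ with $z=0$. Choose $k>0$ so large that $H\le H(x_0)+1$ implies $|z|\le\delta/2$. Let $\mathcal C$ be the closure of the set of states reachable from $x_0$ with $|z|<\delta$, and let $h_*=\inf_{\mathcal C}H$. By continuity, a motion that starts in $\mathcal C$ and keeps $|z|<\delta$ ends in $\mathcal C$.

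**Lemma 2.** *The set $\{x\in\mathcal C:H(x)=h_*\}$ is nonempty and compact.*

*Proof.* Let $x_n\in\mathcal C$ with $H(x_n)\to h_*$. We find a convergent subsequence by studying the free motions from $x_n$ on $[0,4L]$.

As a function of $w\in L^2$, the final energy has gradient $-\ddot z_n$ at zero and a uniformly bounded second derivative. Taking $w=\epsilon\ddot z_n$, with $\epsilon$ small and fixed, gives
$$h_*\le H(x_n)-\tfrac\epsilon2\|\ddot z_n\|_{L^2}^2.$$
Hence $\ddot z_n\to0$ in $L^2$.

Pass to a subsequence along which the cart data converge. By (K), we may also assume $\theta_n=\theta+W_n+o(1)$ in the energy and trace norms. Here $W_n$ is a homogeneous wave with weakly null data, so $W_n\to0$ uniformly. Write
$$
\partial_sW_n=y_n(t+s)+y_n(t-s),\qquad \partial_tW_n=y_n(t+s)-y_n(t-s),
$$
where $y_n\rightharpoonup0$ in $L^2(\mathbb R/4L\mathbb Z)$.

By (4), $e_1\cdot F^\flat(0)$ is a function of $\theta$ plus the integral of $\theta_s^2-\theta_t^2$ against a continuous kernel. This function, this kernel and $\eta_0$ are continuous under uniform convergence of $\theta$. The terms linear in $W_n$ tend to zero by dominated convergence. Thus (6) shows that $y_n-B(y_n)$ converges in $L^2(0,4L)$, where
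$$
B(y)(t)=\int_0^L\kappa(s,t)\,y(t+s)\,y(t-s)\,ds
$$
and $\kappa$ is continuous.

By Cauchy–Schwarz, the norm of this quadratic map is controlled by either $\|\kappa\|_{L^\infty_tL^2_s}$ or $\|\kappa\|_{L^2_tL^\infty_s}$. Approximate $\kappa$ uniformly by sums of products, extend it by zero in $s$, and approximate each factor in $L^2$. This shows that $B$ is a norm limit of maps $B_d$ whose kernels are trigonometric polynomials of degree at most $d$ in each variable, integrated over a full period.

Let $\Pi_\Lambda$ be the projection onto Fourier indices of modulus at most $\Lambda$. Integration in $s$ forces the two input indices to differ by at most $d$. Therefore
$$\Pi_\Lambda B_d(y)=\Pi_\Lambda B_d(\Pi_{\Lambda/2+d}\,y).$$
It follows that $B(y_n)\rightharpoonup0$, and so $y_n-B(y_n)\to0$.

Put $C=\|B\|+1$ and take $0<\epsilon<1/(4C)$. For some $d\ge1$ and all large $n$,
$$
\|\Pi_{4d}y_n\|\le2\epsilon,\qquad \|\Pi_\Lambda y_n\|\le\epsilon+C\|\Pi_{\Lambda/2+d}y_n\|^2\quad\text{for all }\Lambda .
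$$
Induction along $\Lambda_0=4d$, $\Lambda_{j+1}=2(\Lambda_j-d)$ gives $\|y_n\|\le2\epsilon$. So $y_n\to0$, and $x_n$ converges. ∎

The set in Lemma 2 is forward invariant under the free flow. Let $\mathcal K$ be a minimal nonempty closed forward-invariant subset. Then $\mathcal K$ is invariant in both time directions, and it is the $\alpha$- and $\omega$-limit set of each of its points.

On $\mathcal K$ the first variation $\int f\dot z\,dt$ of the energy vanishes, so $z$ is constant along orbits. Since $\dot p=-kz$ and $p$ is bounded,
$$
z\equiv0,\qquad e_1\cdot F(0,t)\equiv0\qquad\text{on }\mathcal K.\tag{8}
$$
**We now double $k$.** This changes neither $\mathcal C$ nor the flow on $\mathcal K$. After any sufficiently small control is applied to a motion in $\mathcal K$, the new energy satisfies
$$
H-h_*\ge\tfrac k4z^2.\tag{9}
$$

**Lemma 3.** *Along motions in $\mathcal K$, the functions $\theta$ and $F$ are analytic in $t$ with values in $H^1$, and smooth in $(s,t)$.*

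*Proof.* Let $\Theta(x)\in H^2(0,2L)$ be the cart trajectory of the free motion from $x$, and fix $x\in\mathcal K$. By Lemma 1(i), some finite list $\Pi$ of functionals is injective on $\ker\Theta'(x)$. We may choose them among $z$, $p$, $\int\theta\chi$ and $\int\xi\chi$, with $\chi\in C_c^\infty(0,L)$.

Then $(\Theta'(x),\Pi)$ has a bounded left inverse. Its composition with $(\Theta,\Pi)$ is a local analytic diffeomorphism. Since $\Theta=0$ on $\mathcal K$, nearby points of $\mathcal K$ are analytic functions of their images under $\Pi$.

On $\mathcal K$, (6) gives $\theta_s(0,t)=e_1\cdot F^\flat(0)/\eta_0$. Hence $\Pi x(t)$ solves an analytic ordinary differential equation, which proves the first claim. The second follows from
$$
\theta_{ss}=\theta_{tt}+\mathbf n\cdot F,\qquad F_{ss}=-\mathbf t_{tt}.\tag{10}
$$
∎

### 3.2. From passivity to losslessness

Fix a motion in $\mathcal K$. We identify solutions $q$ of the unforced linearized equation with their data. By Green's identity, the symplectic form
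$$
\Omega(q,q')=\int(\delta\pi\,\psi'-\delta\pi'\,\psi)\,ds+\delta p\,\zeta'-\delta p'\,\zeta
$$
is independent of time; here primes label a second solution. It is a compact form on $X$, because $V\subset L^2$ is compact.

Let $Y[f]$ be the unforced solution left behind by a control $f$. Let $Y(t)$ be the one with data $(0,0,0,1)$ at time $t$. Then $\Omega(Y(t),q)=\zeta_q(t)$, and $Y[f]=\int f(t)Y(t)\,dt$ for smooth $f$.

Let $Q(f)$ be the coefficient of $\epsilon^2$ in the final energy produced by $\epsilon f$. By (9), $Q\ge0$: the linearized system is passive. For smooth $f$, the power balance gives
$$
Q(f)=\iint_{t'<t}K(t,t')f(t)f(t')\,dt\,dt',\qquad K(t,t')=\dot\zeta_{Y(t')}(t).\tag{11}
$$
By density, if any control $f$ is followed by a smooth control $\tilde f$, then
$$
Q(f+\tilde f)=Q(f)+\int\tilde f\,\dot\zeta_{Y[f]}\,dt+Q(\tilde f).\tag{12}
$$

**Lemma 4.** *Along each motion in $\mathcal K$, $\eta_0$ is constant, and $Q(f)\le C\|Y[f]\|^2$ for all smooth controls.*

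*Proof.* We use the following principle. A semicontinuous function on $\mathcal K$ that is monotone along orbits is constant along orbits. Indeed, each point of an orbit is approached by that orbit both as $t\to+\infty$ and as $t\to-\infty$.

*Step 1: a fixed state space.* Set
$$
R_t=\{Y[f]:\operatorname{supp}f\subset(-\infty,t]\},\qquad N_t=\{q:\zeta_q=0\text{ on }[t,\infty)\}.
$$
Both spaces increase with $t$. By Lemmas 1 and 3, $R_t$ is closed of finite codimension and $N_t$ has finite dimension. Each is already determined by a sufficiently long finite time interval.

Consequently, $\operatorname{codim}R_0$ and $\dim N_0$ are upper semicontinuous on $\mathcal K$. By the principle, $R_t=R$ and $N_t=N$ do not depend on $t$. The space $N$ is then the $\Omega$-orthogonal complement of $R$. Thus $\Omega$ is nondegenerate on $\mathcal H=R/(R\cap N)$.

*Step 2: the required supply.* On $\mathcal H$ define the quadratic forms
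$$
S_t(q)=\inf\{Q(f):\operatorname{supp}f\subset(-\infty,t],\ Y[f]\in q+N\}.
$$
They are nonincreasing in $t$, and bounded by the open mapping theorem.

They are also coercive. For $f$ supported before $t$, (9) gives $|\zeta_{Y[f]}|\le CQ(f)^{1/2}$ after $t$. Apply (12) with $\tilde f=\dot w$ and $w\in C_c^\infty(t,t+T)$. Since $Q\ge0$ and $Q(\dot w)\le C\|w\|_{L^2}^2$, we get
$$\|\ddot\zeta_{Y[f]}\|_{L^2(t,t+T)}\le CQ(f)^{1/2}.$$
Lemma 1(i), with $T$ large, now gives coercivity.

*Step 3: $S_t$ is constant.* On the complexification of $\mathcal H$, the Hermitian form $i\Omega(q,\bar q)$ is compact and nondegenerate. Let $\lambda_1(t)\ge\lambda_2(t)\ge\dots>0$ be its positive eigenvalues relative to $S_t$. They are nondecreasing in $t$.

For $\lambda>0$, we have $\lambda_j(0)>\lambda$ exactly when
$$i\Omega(Y[f],\overline{Y[f]})-\lambda Q(f)$$
is positive definite on some $j$-dimensional space of complex controls supported before time zero. This follows from the min–max principle, by choosing nearly optimal controls for the first $j$ eigenvectors. The condition is open on $\mathcal K$. So each $\lambda_j$ is lower semicontinuous, and hence constant along orbits.

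Let $t<t'$, and let $u_j$ be $S_t$-orthonormal eigenvectors for the $\lambda_j$. Suppose that $u_1,\dots,u_{j-1}$ lie in the kernel of the nonnegative form $S_t-S_{t'}$. They are then the first $j-1$ eigenvectors relative to $S_{t'}$, and $u_j$ is $S_{t'}$-orthogonal to them. Hence
$$
\lambda_j=i\Omega(u_j,\bar u_j)\le\lambda_jS_{t'}(u_j)\le\lambda_j ,
$$
so $u_j$ lies in that kernel too. The $u_j$ and their conjugates span a dense subspace. Therefore $S_t=S$ is independent of $t$.

*Step 4: losslessness.* By (12), for all $q\in R$ and smooth $f$,
$$
S(q+Y[f])\le S(q)+\int f\dot\zeta_q\,dt+Q(f).
$$
The terms linear in $q$ must agree. Thus $\dot\zeta_q(t)=2S(q,Y(t))$, and $K(t,t')=2S(Y(t'),Y(t))$ is symmetric. By (11), $Q(f)=S(Y[f])$, which gives the bound.

Finally,
$$(\partial_t+\partial_{t'})\,\Omega(Y(t),Y(t'))=K(t,t')-K(t',t)=0.$$
So $K$ depends only on $t-t'$, and $K(t,t)=1/(M_c+\eta_0)$ is constant. ∎

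### 3.3. A high-frequency test force

By Lemma 4, a force that creates a wave and then reabsorbs it does no work at second order. We now compute its work at third order.

**Lemma 5.** *Along each motion in $\mathcal K$, the function $c=\mathbf t\cdot\Phi$ is independent of time.*

*Proof. Step 1: waves that are reabsorbed.* The linearization of (1) is
$$
\begin{aligned}
&\psi_{tt}-\psi_{ss}-(\mathbf t\cdot F)\psi+\mathbf n\cdot G_{tt}=0,\qquad G=\mu\zeta e_1+\mathcal M(\mathbf n\psi),\\
&f=M_c\ddot\zeta+k\zeta+e_1\cdot G_{tt}(0,t).
\end{aligned}\tag{13}
$$
Its coefficients are smooth by Lemma 3. For $\omega\in(2\pi/L)\mathbb N$ and $a\in C_c^\infty(\mathbb R)$, we seek
$$
\psi=e^{i\omega t}\big(A^0+A^+e^{i\omega s}+A^-e^{-i\omega s}\big),\qquad \zeta=e^{i\omega t}Z,\qquad A^+(L,t)=a(t).
$$
Each amplitude is a power series in $1/\omega$, with coefficients indexed by $j$.

Integration by parts expands $\mathcal M(he^{\pm i\omega s})$ to all orders. The result is an oscillating part of order $\omega^{-2}$ plus an affine function of $s$ of order $\omega^{-1}$. Hence the first line of (13) and the boundary conditions prescribe, in terms of lower-order coefficients,
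$$
(\partial_t\mp\partial_s)A_j^\pm,\qquad (A_j^+-A_j^-)|_{s=L},\qquad A_j^0+\eta Z_j .
$$
They also require $A_j^0+A_j^++A_j^-=0$ at $s=0$.

Integrate the transport equations from $s=L$. The condition at $s=0$ then determines $Z_j$, because $\eta_0>0$. All coefficients are smooth and compactly supported in time. At leading order,
$$
A_0^\pm=a(t\mp(L-s)),\qquad A_0^0=-\eta Z_a,\qquad Z_0=Z_a:=\frac{a(t-L)+a(t+L)}{\eta_0},
$$
and $G=\zeta\Phi+O(\omega^{-1})$.

Truncate the series, and add a small multiple of $s$ to restore the tip condition, so that the residual in (13) is $O(\omega^{-5})$. Define $f$ by the last line of (13). Its leading term is
$$-\omega^2(M_c+\eta_0)Z_ae^{i\omega t}.\tag{14}$$

Take real $a,b\in C_c^\infty(\mathbb R)$. Apply the construction at frequency $\omega$ with datum $a(t+\nu)e^{i\omega\nu}$, and at frequency $2\omega$ with datum $b(t+\nu)e^{2i\omega\nu}$. Let $(q^\nu,f^\nu)$ be twice the real part of the sum, and let $f=f^0$.

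The exact linear response to $f$ is $q=q^0+O(\omega^{-5})$ in $X$, on bounded time intervals. So $Y[f]=O(\omega^{-5})$, and Lemma 4 gives $Q(f)=O(\omega^{-10})$. Let $\Gamma$ be the cubic coefficient of the final energy. Since $\|f\|_{L^2}=O(\omega^2)$, (9) gives
$$
0\le\epsilon^2Q(f)+\epsilon^3\Gamma+O(\epsilon^4\omega^8)
$$
whenever $\epsilon\omega^2$ is small. Taking $\epsilon=\pm\omega^{-8}$, we obtain
$$\Gamma=O(1).\tag{15}$$

*Step 2: a formula for $\Gamma$.* Expand the action about the given motion. After an integration by parts in time, its cubic part is
$$
\mathcal A_3(q)=\iint\Big[\tfrac12(\mathbf t\cdot G_{tt})\psi^2+\tfrac16(\mathbf n\cdot F)\psi^3\Big]ds\,dt .
$$
For finite-energy arguments we read the first term as $-\frac12G_t\cdot(\mathbf t\psi^2)_t$.

Let $q_2$ be the coefficient of $\epsilon^2$ in the response. The power balance gives $\Gamma=-\int\dot f\zeta_2\,dt$. Let $\tilde q$ be the linear response to $\dot f$ that vanishes for large *positive* times. Test the equation for $\tilde q$ against $q_2$, and the equation for $q_2$ against $\tilde q$. Symmetry of the second variation of the action gives
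$$\Gamma=-\mathcal A_3'(q)[\tilde q].$$
The integrand is supported in a bounded time interval independent of $\omega$.

Since $\eta_0$ is constant, the leading terms (14) of $f^\nu$ depend only on $t+\nu$. So $(\partial_t-\partial_\nu)f^\nu$ consists of oscillations at frequencies $\pm\omega,\pm2\omega$ with smooth amplitudes of size $O(\omega)$. It therefore has the form $f_0+\dot w$, with $f_0,w\rightharpoonup0$ in $L^2$.

It follows that $\tilde q=\partial_\nu q^\nu|_{\nu=0}+\varrho$, where $\varrho$ is weakly null in the solution space. In particular, $\psi_\varrho$ is bounded in $C_tH^1\cap H^1_tL^2$ and $\zeta_\varrho$ is bounded in $H^1_t$. Both tend to zero uniformly, by compactness. Moving all time derivatives onto $q^0$ gives $\mathcal A_3'(q^0)[\varrho]=o(\omega^2)$. Replacing $q$ by $q^0$ costs $O(\omega^{-2})$. Hence
$$
\Gamma=-\frac{d}{d\nu}\mathcal A_3(q^\nu)\Big|_{\nu=0}+o(\omega^2).\tag{16}
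$$

*Step 3: the resonant terms.* The leading part of $\mathcal A_3$ is $\frac12\iint c\,\ddot\zeta\psi^2$. Terms that oscillate in $t$ are negligible to all orders. The other terms carry no phase in $\nu$, and those among them that oscillate in $s$ gain a factor $1/\omega$. What remains comes from the products $A^0A^0$ and $A^+A^-$.

Thus $\mathcal A_3(q^\nu)=\omega^2I(\nu)+O(\omega)$, also after differentiation in $\nu$, where
$$
I(\nu)=-\int Z_b(t)\Big[6\beta(t-\nu)Z_a(t)^2+8\int c(s,t-\nu)\,a(t+s-L)\,a(t-s+L)\,ds\Big]dt
$$
and $\beta(t)=\int c\eta^2ds$. By (15) and (16), $I'(0)=0$. This says that $\int Z_bE\,dt=0$ for all $b$, where
$$
E(t)=6\dot\beta(t)Z_a(t)^2+8\int c_t(s,t)\,a(t+s-L)\,a(t-s+L)\,ds .
$$
So $E(t+L)=-E(t-L)$. Since $E$ has compact support, $E\equiv0$.

Fix $t$, and take $a$ even about $t$ and supported in $(t-L,t+L)$. Then $Z_a(t)=0$, and
$$\int c_t(s,t)\,a(t+L-s)^2\,ds=0.$$
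This holds for every such $a$, so $c_t=0$. ∎

**Proposition 2.** *For all positive parameters, all $x_0\in X$ and all $\delta>0$, there is an equilibrium with the same cart position that can be approached arbitrarily closely in $X$ from $x_0$, with $|z(t)-z(0)|<\delta$.*

*Proof.* By translation, take $z(0)=0$. We show that every motion in $\mathcal K$ is stationary.

Put $\Xi=\Phi_t$. From $\Phi=c\mathbf t+\eta\mathbf n$, (3), and Lemmas 4 and 5,
$$
\mathbf t\cdot\Xi=-\eta\theta_t,\qquad \Xi_{ss}=\Xi-c\theta_t\mathbf n,\qquad \Xi(0,t)=\Xi_s(0,t)=0 .
$$
Fix $t_0$. We have $\eta>0$ for $t$ near $t_0$ and $s$ in some interval $[0,s_0]$. On this strip $\Xi$ solves a linear differential equation in $s$ with zero data. So $\Xi=0$ and $\theta_t=0$ there.

To reach the tip we use the Cauchy–Kovalevskaya iteration. Suppose that $U$ is continuous in $s$, holomorphic for $|t-t_0|<3\rho$, and zero for $s\le s_0$. Suppose also that $U_{ss}=\mathcal LU$, where $\mathcal L$ is a second-order differential operator in $t$ whose coefficients have the same regularity. Iterating $U=\int_{s_0}^s(s-s')\mathcal LU\,ds'$ and using Cauchy's estimates gives, for every $j$,
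$$
|U|\le C\,(Cj^2)^j\,\frac{(s-s_0)^{2j}}{(2j)!}\qquad(s\ge s_0,\ |t-t_0|\le\rho).
$$
So $U$ vanishes on a further $s$-interval of fixed length, and by analyticity it does so on the whole disc. Repeating the argument gives $U\equiv0$.

On the strip, $r$ is stationary. Hence $F_t$ is independent of $s$, and it is vertical by (8). Also $\mathbf n\cdot F_t=0$ by (10). So either $F_t=0$ on the strip or $\theta=0$ on it.

In the first case, apply the iteration to $U=(\theta_t,F_t)$ and the time derivative of (10). In the second, apply it to $U=(\theta,e_1\cdot F)$, writing $\sin\theta=(\sin\theta/\theta)\theta$ in (10). Lemma 3 supplies the analyticity. In both cases $\theta_t\equiv0$ near $t_0$, and $t_0$ was arbitrary. ∎

### 3.4. Main controllability result

**Lemma 6.** *Let Assumption A hold, and let $e$ be an equilibrium. There are $T>0$ and an analytic map $x\mapsto f(x)$, defined near $e$ and with $f(e)=0$, such that $f(x)$ steers $x$ to $e$ in time $T$.*

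*Proof.* Center the spring at $e$. The linearization is a self-adjoint second-order system with a complete family of modes $(\psi_j,\zeta_j)$. Its modal equations are $\ddot y_j+\sigma_jy_j=\zeta_jf$.

A mode with $\zeta_j=0$ would solve (2) with $\sigma_j\int\mu\psi_j\cos\theta_e=0$, which Assumption A excludes. So $\zeta_j\ne0$ for every eigenvector, and the eigenvalues are therefore simple.

By Lemma 1(ii), the reachable spaces of the linearization stabilize at a closed space $R$ of finite codimension. It is forward invariant under the linear flow $e^{tA}$. If $R\ne X$, there is a nonzero continuous complex functional $\ell$ with $\ell(R)=0$ and $\ell e^{tA}=e^{\lambda t}\ell$.

This functional vanishes on every modal plane with $\sigma_j\ne-\lambda^2$, so it factors through a single plane. That plane is controllable, so $R$ projects onto it, a contradiction. Thus $R=X$, and the implicit function theorem applies. ∎

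**Proposition 3 (main result).** *Let Assumption A hold, which is the case for Lebesgue-almost every $(L,m,g)\in(0,\infty)^3$, and let $M_c>0$. Let $x_0,x_1\in X$, and let $J$ be an open interval containing both cart positions.*

*(i) There are $T<\infty$ and a force $\tau=f_0+\dot w$, with $f_0,w\in L^2(0,T)$, that steers $x_0$ exactly to $x_1$. The cart satisfies $z\in H^1(0,T)$ and $z(t)\in J$ for all $t\in[0,T]$.*

*(ii) For every $\epsilon>0$, some $\tau\in C_c^\infty(0,T)$ steers $x_0$ to within $\epsilon$ of $x_1$ in $X$, with $z(t)\in J$.*

*Proof.* The claim about almost all parameters is proved in Appendix A. Write $x\to y$ if $x$ can be steered exactly to $y$ with the cart in $J$. By Proposition 2 and Lemma 6, every $x$ with $z\in J$ satisfies $x\to e$ for some equilibrium $e$. By continuity, all states near $x$ reach the same $e$.

Let $x^-=(\theta,-\xi,z,-p)$. Time reversal in (5) shows that $x\to y$ implies $y^-\to x^-$. Hence $\to$ is an equivalence relation on the connected set
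$$\{(\theta,0,z,0):\theta\in V,\ z\in J\}.$$
This set contains the equilibria with $z\in J$, so its equivalence classes are open. There is therefore only one class.

Choose equilibria $e,e'$ with $x_0\to e$ and $x_1^-\to e'$. Then $x_0\to e\to e'\to x_1$, which proves (i). For (ii), approximate $f_0$ and $w$ in $L^2$ by functions in $C_c^\infty(0,T)$ and use Proposition 1. ∎

**Remark 1.** The choice $x_1=0$ gives swing-up from every finite-energy state with $z(0)=0$, on any rail $(-\delta,\delta)$. By Lemma 6, initial states near zero need only a control of size $O(\|x_0\|)$.

## 4. Conclusions and Future Research

For almost all parameters, one horizontal force controls the entire state of the frictionless elastica with rotary inertia. The higher modes omitted in [1] supply the mechanism: their cubic interaction extracts energy from recurrent motions that the cart cannot otherwise affect.

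The proof gives neither a bound on the control time nor an explicit global feedback law. It also leaves open the beam without rotary inertia, and exact controllability when Assumption A fails.

## References

[1] P. S. Gandhi, P. Borja, R. Ortega, Energy shaping control of an inverted flexible pendulum fixed to a cart, *Control Eng. Pract.* 56 (2016) 27–36; arXiv:1605.02991.

[2] O. Patil, P. Gandhi, On the dynamics and multiple equilibria of an inverted flexible pendulum with tip mass on a cart, *J. Dyn. Syst. Meas. Control* 136 (2014) 041017.

[3] R. Banavar, B. Dey, Stabilizing a flexible beam on a cart: a distributed port-Hamiltonian approach, *J. Nonlinear Sci.* 20 (2010) 131–151.

[4] S. Chatterjee, A. Batra, V. Natarajan, Motion planning and approximate controllability of a moving cantilever beam with a tip-mass, arXiv:2604.10750.

[5] N. Nair et al., Stabilizing low-stiffness soft robots at unstable equilibria: a model-based optimal control approach, arXiv:2610.17295.

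[6] R. E. Caflisch, J. H. Maddocks, Nonlinear dynamical theory of the elastica, *Proc. Roy. Soc. Edinburgh A* 99 (1984) 1–23.

[7] J.-M. Coron, E. Trélat, Global steady-state stabilization and controllability of 1D semilinear wave equations, *Commun. Contemp. Math.* 8 (2006) 535–567.

[8] R. Joly, C. Laurent, A note on the semi-global controllability of the semilinear wave equation, arXiv:1209.2605.

[9] C. Lobry, Controllability of nonlinear systems on compact manifolds, *SIAM J. Control* 12 (1974) 1–4.

[10] V. Nersesyan, Global approximate controllability for Schrödinger equation in higher Sobolev norms and applications, *Ann. Inst. H. Poincaré C* 27 (2010) 901–915.

[11] J. C. Willems, Dissipative dynamical systems, Part I, *Arch. Ration. Mech. Anal.* 45 (1972) 321–351.

[12] J. K. Hale, G. Raugel, Regularity, determining modes and Galerkin methods, *J. Math. Pures Appl.* 82 (2003) 1075–1136.

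[13] J.-M. Coron, E. Crépeau, Exact boundary controllability of a nonlinear KdV equation with critical lengths, *J. Eur. Math. Soc.* 6 (2004) 367–398.

[14] J.-M. Coron, J. Krieger, S. Xiang, Global controllability and stabilization of the wave maps equation from a circle to a sphere, arXiv:2307.08329.

[15] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

## Appendix A. Assumption A Holds for Almost All Parameters

Rescale the beam to $[0,1]$ and set
$$
\varepsilon=\frac{L}{m+L},\qquad \gamma=L(m+L),\qquad \lambda=gL^2(m+L).
$$
This change of parameters is a diffeomorphism onto $(0,1)\times(0,\infty)^2$. In (2), $g\mu$ becomes $\lambda\hat\mu$ and $\mathcal M$ becomes $\gamma\hat{\mathcal M}$. Here $\hat\mu=1-\varepsilon s$, and $\hat{\mathcal M}$ has kernel $\hat\mu(\max(s,s'))$. The rescaled problem remains analytic at $\varepsilon=0$ and $\gamma=0$.

**Parametrization of the equilibria.** Put $\ell^2=\lambda(1-\varepsilon)$, $\alpha=\varepsilon/((1-\varepsilon)\ell)$ and $y=\ell(1-s)$. An equilibrium with tip angle $\beta$ solves
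$$
\theta_{yy}+(1+\alpha y)\sin\theta=0,\qquad \theta|_{y=0}=\beta,\qquad\theta_y|_{y=0}=0,
$$
and vanishes at $y=\ell$. The function $\theta_y^2/(2(1+\alpha y))-\cos\theta$ is nonincreasing, so $|\beta|<\pi$ and $|\theta|\le|\beta|$.

For $\alpha\ge0$ and $|\beta|<\pi$, the function $\theta/\beta$ extends analytically to $\beta=0$. By Sturm comparison it has infinitely many zeros $\ell_j(\alpha,\beta)$. They are simple, hence analytic. Every equilibrium therefore belongs to one of the following analytic families:

- the upright family, parametrized by $(\varepsilon,\gamma,\lambda)\in[0,1)\times[0,\infty)^2$;
- for each $j\ge1$, a family parametrized by $(\alpha,\beta,\gamma)\in[0,\infty)\times(-\pi,\pi)\times[0,\infty)$, with
$$
\varepsilon=\frac{\alpha\ell_j}{1+\alpha\ell_j},\qquad \lambda=\ell_j^2(1+\alpha\ell_j).\tag{17}
$$

**Modes with $\int\hat\mu\psi\cos\theta_e=0$.** At the origin of each parameter domain, $\theta_e=0$, $\hat\mu=1$ and $D=I$. The modes are $\sin((l-\frac12)\pi s)$, $l\ge1$. They have distinct eigenvalues and nonzero integrals.

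We use Rellich's theorem [15, Ch. VII]: for a self-adjoint eigenvalue problem with discrete spectrum that depends analytically on one real parameter, the eigenvalues and normalized eigenfunctions can be continued analytically, including through crossings. Along a ray from the origin we have $|\sigma'|\le C(1+|\sigma|)$ on compact segments. So no branch escapes to infinity, and the continued eigenfunctions remain complete.

On each ray, the eigenvalue differences and the integrals $\int\hat\mu\psi\cos\theta_e$ are thus analytic and nonzero at the origin. They vanish at only countably many points. The exceptional parameter set is a countable union of compact sets, so it is null by Fubini's theorem in polar coordinates. Its image under the smooth map $(\alpha,\beta,\gamma)\mapsto(\varepsilon,\gamma,\lambda)$ is null as well.

**Modes with $\sigma=0$.** For the upright equilibrium, these occur for only countably many $\lambda$ at each $\varepsilon$. In the $j$th family with $\beta\ne0$, such a mode is a multiple of $\partial_\beta\theta$, and it vanishes at the base exactly when $\partial_\beta\ell_j=0$. The parameters $(\varepsilon,\gamma,\lambda)$ are then a critical value of the map given by (17). These values form a null set by Sard's theorem.

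Assumption A holds outside the countable union of these null sets. ∎
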